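# A Short Proof of Sufficient Conditions for Posterior Propriety in Bayesian Generalized Additive Models for Location, Scale and Shape

Claude

*Autonomous unpublished manuscript*

**Abstract**

Klein, Kneib and Lang gave conditions on the likelihood, the design ranks and the hyperparameters under which a structured additive regression model with several predictors and partially improper priors has a proper posterior. Their proof imports its central estimate from Sun, Tsutakawa and He. We give a short, self-contained proof. On a subsample, the prior of each predictor is dominated by Lebesgue measure, and one linear substitution along suitably chosen design columns shows this. Two hypotheses of the original statement have to be made precise. Likelihood contributions outside the subsample must be bounded, which is automatic for count data, or else a null set of responses must be excluded. The condition on the residual sum of squares must hold uniformly, as it does whenever it holds at all parameter values. Counterexamples show that neither qualification can be omitted.

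*Key words: change of variables; distributional regression; improper prior; mixed model representation; propriety of the posterior.*

## 1 Introduction

Generalized additive models for location, scale and shape (GAMLSS) attach an additive predictor to every parameter of a response distribution [Rigby and Stasinopoulos, 2005]. In a Bayesian analysis, the existence of the posterior needs proof for several reasons:

- Linear effects and the unpenalized parts of smooth effects have flat priors.
- The priors of the smoothing variances may be improper as well.
- The columns of different model terms are often linearly dependent.

For Gaussian mixed models, Hobert and Casella [1996] studied power priors on the variances. Sun et al. [2001] extended their results to a wider family of priors and to generalized linear mixed models. Fahrmeir and Kneib [2009] reduced structured additive regression to this setting by means of a normalized submodel. Klein et al. [2013, Theorem 3.1] carried the reduction over to GAMLSS, and theirs is the theorem considered here. Its proof takes the decisive bound on the integral over coefficients and variances from expressions (A.25) and (A.27) of Sun et al. [2001], one for each of two rank configurations.

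Related work treats other hyperpriors [Klein and Kneib, 2016, Klein et al., 2021], non-Gaussian random effects [Rubio, 2014] and other conditions on the likelihood [Michalak and Morris, 2016, Rao and Roy, 2023]. Román and Hobert [2012] obtain propriety in Gaussian models from geometric ergodicity, under somewhat stronger assumptions than Sun et al. [2001].

The proof given here has the following features:

- It needs only the completion of linearly independent vectors to a basis, a linear substitution, Tonelli's theorem and the convergence of one-dimensional integrals. No earlier propriety result is used.
- The submodel is not normalized, no marginal Gaussian density is computed, and no matrix that depends on the variances has to be estimated.
- All rank configurations and all admissible hyperpriors of the smoothing variances are handled together.

Several ingredients are not ours. The form of the conditions and the division of the likelihood into integrable and bounded factors come from Sun et al. [2001], and the submodel comes from Fahrmeir and Kneib [2009]. Our Lemma 3.2 is in substance a version of the sufficiency result of Sun et al. [2001] for Gaussian models. Substituting along a full rank part of the design is a standard device, see for example Chen et al. [2002] and Wang and Roy [2018]. Our contribution is to let the chosen columns depend on the variances, and then to separate the variances by one elementary inequality.

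Section 2 introduces the model, and Section 3 states the theorem and compares it with the original. Section 4 considers zero-inflated and overdispersed counts, and Section 5 concludes. The complete proof is in Section A and the counterexamples are in Section B.

## 2 Structured Additive Regression within GAMLSS

### 2.1 Observation Models

The responses $y_1,\dots,y_n$ are conditionally independent with jointly measurable densities $f_i(y_i\mid\eta_i)$. Here $\eta_i=(\eta_i^1,\dots,\eta_i^m)\in\mathbb R^m$ collects the values of the $m$ predictors. Different predictors have separate parameters with independent priors. We call the posterior proper if the integral of likelihood times prior is finite, disregarding the trivial case of a likelihood that vanishes almost everywhere.

### 2.2 Predictors and Prior Specifications

We omit the predictor index whenever a single predictor is considered. Each predictor vector has the form

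$$
\eta=U\gamma+Z_0\beta_0+Z_1\beta_1+\dots+Z_p\beta_p ,
$$

where $U$ has full column rank $r$ and $\gamma$ has a flat prior. For $j=0,\dots,p$, independently,

$$
p(\beta_j\mid\tau_j)\propto\tau_j^{-k_j}\exp\Big(-\frac{\beta_j'K_j\beta_j}{2\tau_j^2}\Big),\qquad
p_j(\tau_j)=\tau_j^{-2a_j-1}\exp\Big(-\frac{b_j}{\tau_j^2}\Big).
$$

The matrix $K_j$ is positive semidefinite of rank $k_j$, and $a_j\in\mathbb R$, $b_j\ge0$. Thus $p_j$ is the possibly improper $\mathrm{IG}(a_j,b_j)$ prior for $\tau_j^2$, written in terms of $\tau_j>0$. The term with index $0$ is typically the largest one, such as a spatial or individual-specific effect.

### 2.3 Mixed Model Representation

Diagonalizing $K_j$ splits $\beta_j$ into a flat part in $\ker K_j$ and $k_j$ independent $\mathrm N(0,\tau_j^2)$ coordinates $u_j$. As in Klein et al. [2013, (C.2)], the flat parts are merged with $\gamma$, and duplicated directions such as repeated intercepts are kept only once. The posterior in question is therefore that of the model

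$$
\eta=X\xi+V_0u_0+\dots+V_pu_p,\qquad p(\xi)=1,\qquad u_j\mid\tau_j\sim\mathrm N(0,\tau_j^2I_{k_j}), \tag{1}
$$

where $X$ has full column rank $r+q$. By construction, the column spaces satisfy

$$
\operatorname{col}(U)\subseteq\operatorname{col}(X),\qquad \operatorname{col}(Z_j)\subseteq\operatorname{col}(X,V_j),\quad j=0,\dots,p. \tag{2}
$$

We write $\Pi$ for the prior measure of $(\xi,u_0,\dots,u_p,\tau_0,\dots,\tau_p)$.

## 3 Theoretical Results

### 3.1 Propriety of the Posterior

Fix a subsample $S\subseteq\{1,\dots,n\}$ of size $N$. The subscript $s$ denotes restriction to the rows in $S$, which preserves (2). For each predictor, put

$$
\tilde t=\operatorname{rk}(U_s,Z_{1s},\dots,Z_{ps})-r .
$$

We consider the following conditions, of which 3.–6. are imposed on every predictor:

1. $\int_{\mathbb R^m}f_i(y_i\mid\eta_i)\,\mathrm d\eta_i<\infty$ for $i\in S$.
2. $f_i(y_i\mid\eta_i)\le M<\infty$ for all $\eta_i$ and all $i\notin S$.
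3. $\operatorname{rk}(Z_{0s})=N$.
4. $\operatorname{rk}(X_s)=r+q$.
5. For $j=1,\dots,p$, either $a_j<b_j=0$ or $b_j>0$, and $k_j+2a_j>\sum_{h=1}^pk_h-\tilde t+q$.
6. $N-r-q+2a_0+2\sum_{j=1}^p\min(0,a_j)>0$.

The residual sum of squares of the normalized submodel [Klein et al., 2013, (C.5) and (C.6)] is

$$
\mathrm{SSE}=u_0'V_{0s}'(V_{0s}V_{0s}')^{+}V_{0s}u_0\le\|u_0\|^2 .
$$

The superscript $+$ denotes the Moore–Penrose inverse, and the inequality holds because the matrix of the quadratic form is an orthogonal projection.

**Theorem 3.1.** *Assume conditions 1. and 3.–6.*

*(a) Assume also condition 2. and, for every predictor, that $\mathrm{SSE}+2b_0$ is bounded below by a positive constant on the set where the likelihood is positive. Then the joint posterior is proper.*

*(b) If $b_0>0$ for every predictor, then without condition 2. the joint posterior is proper for almost all values of $(y_i)_{i\notin S}$.*

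The theorem follows from a statement about the prior of a single predictor.

**Lemma 3.2.** *If a predictor satisfies conditions 3.–6. and $b_0>0$, there is a constant $C<\infty$ such that, for every measurable $g\ge0$ on $\mathbb R^N$,*

$$
\int g(\eta_s)\,\mathrm d\Pi\le C\int_{\mathbb R^N}g(x)\,\mathrm dx .
$$

Both results are proved in Section A. The idea is that $N$ coefficients with linearly independent design columns can be exchanged for $\eta_s$ as variables of integration. A flat coefficient contributes the factor $1$ and a Gaussian one at most $1/\tau_j$. It therefore pays to use term $j$ in place of term $0$ exactly when $\tau_j>\tau_0$.

### 3.2 Relation to the Original Statement

Our $N$ is the number $\tilde k_0$ of Klein et al. [2013], to whose working paper version all comparisons refer. Our conditions 1. and 3.–6. follow from their hypotheses. We do not need their remaining rank assumptions or the requirement that term $0$ be the largest, and condition 6. has $a_0$ where they have $\min(0,a_0)$. Two points need comment.

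*The residual sum of squares.* The original hypothesis is $\mathrm{SSE}>-2b_0$. However, SSE is a function of the parameters and vanishes at $u_0=0$. Required at all parameter values, the inequality therefore says $b_0>0$, which implies the hypothesis in (a). Required only almost everywhere, it does not ensure propriety, even for Poisson responses (Example B.1).

*Observations outside the submodel.* The original assumes integrability for $i\le n^*$ and boundedness for $i>n^*$, with $S\subseteq\{1,\dots,n^*\}$. Condition 2. also asks for boundedness when $i\le n^*$ and $i\notin S$. For count data, and for discrete responses in general, this adds nothing because $f_i\le1$. For unbounded continuous densities the statement as printed is false (Example B.2), and part (b) shows that it can fail only on a null set of responses.

## 4 Application: Zero-Inflated and Overdispersed Counts

Consider the zero-inflated Poisson, negative binomial and zero-inflated negative binomial models. Their predictors are $\eta^\mu=\log\mu$ for the mean of the count component and, where present, $\eta^\pi=\operatorname{logit}\pi$ for the probability of an excess zero and $\eta^\delta=\log\delta$ for the negative binomial size parameter.

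As $\eta_i^\pi\to-\infty$ or $\eta_i^\delta\to\infty$, the probability $f_i$ tends to the positive probability under the model without zero inflation or without overdispersion, respectively. Hence condition 1., here as in the original, fails for these families. Lemma 3.2 can nevertheless be applied to the mean predictor alone.

**Corollary 4.1.** *In these three models the following holds.*

*(a) Suppose that $y_i>0$ for $i\in S$, that $\eta^\mu$ satisfies conditions 3.–6. with $b_0>0$, and that the other predictors have proper priors. Then the posterior is proper.*

*(b) If $\eta^\pi$ or $\eta^\delta$ contains an unrestricted intercept with a flat prior, the posterior is improper.*

*Proof.* (a) For $y_i>0$ we have

$$
\int f_i\,\mathrm d\eta_i^\mu=\frac{1-\pi_i}{y_i}\le1,
$$

with $\pi_i=0$ if there is no zero inflation. In the Poisson case this is a gamma integral. In the negative binomial case, the substitution $v=\mu_i/(\delta_i+\mu_i)$ turns it into a beta integral. Bound the factors outside $S$ by one and apply Lemma 3.2 to $\eta^\mu$, holding the other predictors fixed. The resulting bound $C$ does not depend on them, and their priors have finite mass.

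(b) For all fixed values of the other parameters, the likelihood has a positive limit as the intercept tends to $-\infty$ (for $\pi$) or to $\infty$ (for $\delta$). Its integral over the intercept is therefore infinite. □

## 5 Summary and Conclusions

With the two qualifications of Section 3.2, the propriety theorem of Klein et al. [2013] follows from a single change of variables. The argument also explains the conditions. Conditions 3. and 4. supply a basis of design columns. Condition 5. leaves each term enough independent columns to control large values of $\tau_j$, and condition 6. does the same for $\tau_0$.

Normality enters Lemma 3.2 only through a bound on the density. The lemma therefore remains true if the entries of $u_j/\tau_j$ are independent with any fixed bounded densities. Conditions 1.–6. are sufficient, and we make no claim that they are necessary.

## References

M.-H. Chen, Q.-M. Shao, and D. Xu. Necessary and sufficient conditions on the propriety of posterior distributions for generalized linear mixed models. *Sankhyā A*, 64:57–85, 2002.

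L. Fahrmeir and T. Kneib. Propriety of posteriors in structured additive regression models: Theory and empirical evidence. *Journal of Statistical Planning and Inference*, 139:843–859, 2009.

J. P. Hobert and G. Casella. The effect of improper priors on Gibbs sampling in hierarchical linear mixed models. *Journal of the American Statistical Association*, 91:1461–1473, 1996.

N. Klein and T. Kneib. Scale-dependent priors for variance parameters in structured additive distributional regression. *Bayesian Analysis*, 11:1071–1106, 2016.

N. Klein, T. Kneib, and S. Lang. Bayesian generalized additive models for location, scale and shape for zero-inflated and overdispersed count data. Working Papers in Economics and Statistics 2013-12, University of Innsbruck, 2013. Journal version: *Journal of the American Statistical Association*, 110:405–419, 2015.

N. Klein, M. Carlan, T. Kneib, S. Lang, and H. Wagner. Bayesian effect selection in structured additive distributional regression models. *Bayesian Analysis*, 16:545–573, 2021.

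S. E. Michalak and C. N. Morris. Posterior propriety for hierarchical models with log-likelihoods that have norm bounds. *Bayesian Analysis*, 11:545–571, 2016.

Y. Rao and V. Roy. Necessary and sufficient conditions for posterior propriety for generalized linear mixed models. arXiv:2302.00665, 2023.

R. A. Rigby and D. M. Stasinopoulos. Generalized additive models for location, scale and shape (with discussion). *Applied Statistics*, 54:507–554, 2005.

J. C. Román and J. P. Hobert. Convergence analysis of the Gibbs sampler for Bayesian general linear mixed models with improper priors. *Annals of Statistics*, 40:2823–2849, 2012.

F. J. Rubio. On the propriety of the posterior of hierarchical linear mixed models with flexible random effects distributions. arXiv:1409.6447, 2014.

D. Sun, R. K. Tsutakawa, and Z. He. Propriety of posteriors with improper priors in hierarchical linear mixed models. *Statistica Sinica*, 11:77–95, 2001.

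X. Wang and V. Roy. Convergence analysis of the block Gibbs sampler for Bayesian probit linear mixed models with improper priors. arXiv:1706.01846, 2018.

# Supplement

## A Propriety of the Posterior Distribution

*Proof of Lemma 3.2.* Put $\kappa=N-r-q$.

**Step 1: Remove dependent columns.** By condition 4., the columns of $X_s$ are linearly independent. Extend them by columns of $V_{1s},\dots,V_{ps}$ to a basis of $\operatorname{col}(X_s,V_{1s},\dots,V_{ps})$, and let $\rho_j$ be the number of columns retained from $V_{js}$. By (2), this space has dimension at least $r+\tilde t$, so at most $\sum_{h=1}^pk_h-\tilde t+q$ columns are discarded. Condition 5. therefore gives $\rho_j+2a_j>0$.

Set $\alpha_j=\min\{\rho_j,\ \varepsilon-2\min(0,a_j)\}$. For sufficiently small $\varepsilon>0$, condition 6. yields

$$
0\le\alpha_j\le\rho_j,\qquad \alpha_j+2a_j>0,\qquad \sum_{j=1}^p\alpha_j<\kappa+2a_0 . \tag{A.1}
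$$

**Step 2: Substitute.** Fix $\tau=(\tau_0,\dots,\tau_p)$ and let $J=\{j:\tau_j>\tau_0\}$. Take the columns of $X_s$ and the retained columns of $V_{js}$ for $j\in J$. By (2) and condition 3., the columns of $(X_s,V_{0s})$ span $\mathbb R^N$. We can therefore add $\kappa-\sum_{j\in J}\rho_j$ columns of $V_{0s}$ to obtain an invertible $N\times N$ matrix $B$.

Write $\eta_s=Bw+z$, where $w$ contains the coefficients of the selected columns and $z$ is the contribution of all other coefficients. Given $\tau$, these other coefficients are independent of $w$. They have a probability distribution, since all of $\xi$ belongs to $w$. A $\mathrm N(0,\tau_j^2)$ density is at most $1/\tau_j$, so the prior density of $w$ is at most

$$
D(\tau)=\tau_0^{-\kappa}\prod_{j\in J}\Big(\frac{\tau_0}{\tau_j}\Big)^{\rho_j}
=\tau_0^{-\kappa}\prod_{j=1}^p\min\Big(1,\frac{\tau_0}{\tau_j}\Big)^{\rho_j}.
$$

Substituting $x=Bw+z$ for fixed $z$ and then averaging over $z$ gives

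$$
\int g(\eta_s)\,\mathrm d\Pi(\,\cdot\mid\tau)\le\frac{D(\tau)}{|\det B|}\int g(x)\,\mathrm dx . \tag{A.2}
$$

Only finitely many matrices $B$ can occur, so $1/|\det B|$ is bounded uniformly in $\tau$.

**Step 3: Separate the variances.** Since $0\le\alpha_j\le\rho_j$,

$$
\min\Big(1,\frac{\tau_0}{\tau_j}\Big)^{\rho_j}\le\min\Big(1,\frac{\tau_0}{\tau_j}\Big)^{\alpha_j}\le\Big(\frac{1+\tau_0}{1+\tau_j}\Big)^{\alpha_j}.
$$

The integral of $D$ against the prior of $\tau$ is therefore at most

$$
\int_0^\infty\frac{(1+\tau_0)^{\alpha_1+\dots+\alpha_p}}{\tau_0^{\kappa+2a_0+1}}\,e^{-b_0/\tau_0^2}\,\mathrm d\tau_0\ \cdot\
\prod_{j=1}^p\int_0^\infty\frac{e^{-b_j/\tau_j^2}}{(1+\tau_j)^{\alpha_j}\,\tau_j^{2a_j+1}}\,\mathrm d\tau_j .
$$

All these integrals converge at infinity by (A.1). They converge at zero because $b_0>0$ and, for $j\ge1$, either $b_j>0$ or $a_j<0$. Integrating (A.2) over $\tau$ completes the proof. □

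*Proof of Theorem 3.1.* Suppose first that $b_0>0$ for every predictor. By Tonelli's theorem, Lemma 3.2 can be applied to the $m$ predictors in turn. Together with condition 1., this gives

$$
\int\prod_{i\in S}f_i(y_i\mid\eta_i)\,\mathrm d\Pi^1\cdots\mathrm d\Pi^m
\le C_1\cdots C_m\prod_{i\in S}\int_{\mathbb R^m}f_i(y_i\mid\eta_i)\,\mathrm d\eta_i<\infty . \tag{A.3}
$$

Under condition 2., the remaining likelihood factors contribute at most $M^{n-N}$, which proves (a) in this case. The left side of (A.3) is also the integral of the full normalizing constant over $(y_i)_{i\notin S}$. That constant is thus finite almost everywhere, which proves (b).

Finally, suppose in (a) that a predictor has $b_0=0$. Then $\|u_0\|^2\ge\mathrm{SSE}\ge c>0$ wherever the likelihood is positive, and on this set

$$
\exp\Big(-\frac{\|u_0\|^2}{2\tau_0^2}\Big)\le\exp\Big(-\frac{\|u_0\|^2}{4\tau_0^2}-\frac{c}{4\tau_0^2}\Big).
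$$

With $\sqrt2\,\tau_0$ as the new scale parameter, the prior is therefore bounded there by a constant multiple of the prior with $b_0=c/2$. Making this replacement for every such predictor returns us to the first case. □

## B Counterexamples

Both examples have $m=p=1$, $n=4$ and

$$
\eta_1=\gamma+u_{01},\qquad\eta_2=\eta_3=\gamma+u_{02},\qquad\eta_4=\gamma+u_1,
$$

with $K_0=I_2$, $K_1=1$, $a_1=b_1=1$ and $S=\{1,2\}$. Then $r=1$ and $q=\tilde t=0$. For $a_0\ge0$, conditions 3.–6. hold, and so do their original versions with $n^*=4$. Below, $c$ denotes a positive constant.

**Example B.1.** Take Poisson responses with the log link, $y_1=\dots=y_4=1$ and $a_0=b_0=0$. All likelihood contributions are bounded and integrable, and $\mathrm{SSE}=\|u_0\|^2>0$ almost everywhere. Even the minimized residual sum of squares $(\eta_1-\eta_2)^2/2$ is positive almost everywhere.

The likelihood is bounded away from zero for $\gamma,u_1\in[0,1]$ and $\|u_0\|\le1$. Moreover, the prior probability of $\|u_0\|\le1$ given $\tau_0$ is bounded away from zero for $\tau_0\le1$. The normalizing constant is therefore at least $c\int_0^1\tau_0^{-1}\,\mathrm d\tau_0=\infty$.

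**Example B.2.** Let $a_0=b_0=1$. Choose a smooth, positive probability density $\varphi$ with $\varphi\ge e^{2k^2}$ on $[k,k+e^{-3k^2}]$ for all large integers $k$. This is possible because $\sum_ke^{-k^2}<\infty$. Put $f_i(y\mid\eta)=\varphi(\eta-y)$ and $y_1=\dots=y_4=0$. Every likelihood contribution is integrable and has a smooth logarithm, so all hypotheses printed in Klein et al. [2013] hold.

Restrict the integration to $\gamma,u_{01},u_1\in[0,1]$ and $\tau_0,\tau_1\in[1,2]$, and substitute $x=\gamma+u_{02}$. The normalizing constant is then at least

$$
c\int_1^\infty\varphi(x)^2e^{-x^2/2}\,\mathrm dx .
$$

This integral is infinite, since the $k$-th interval contributes at least $\exp\{k^2-(k+1)^2/2\}$ for all large $k$.
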